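# Joint mediation analysis with one unconfounded mediator: Identification and root-n inference under an additive nonlinear index model

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural effects through a collection of mediators are usually identified by assuming that no member of the collection is confounded with the outcome. This paper shows that one unconfounded member suffices when the exposure is ignorable, the mediators are continuous, and the outcome is a non-affine function of a linear mediator index plus an additive error. That member, called the anchor, must enter the index and be unconfounded given the others. The other mediators may be confounded through the error in any way. An estimator is constructed whose leading bias is of any prescribed order in the error of a pilot index. It requires the propensity score and the conditional density of the anchor to be known up to a finite-dimensional parameter. It also requires tail and density conditions, and a nondegeneracy condition on the unknown link that sine and logistic links satisfy. It needs no model for the other mediators, no overlap between their distributions in the two arms, and no support recovery. With $s$ of $p$ mediators active and a pilot found by exhaustive search, Wald intervals are uniformly valid and have root-$n$ length whenever $s\log p\le n^{1-a}$ for a fixed $a>0$. A lower bound shows that consistent estimation can fail once $s\log p$ exceeds a constant multiple of $n$.

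## 1 Introduction

Mediation analysis divides the effect of an exposure into a natural direct effect (NDE) and a natural indirect effect (NIE) (Robins and Greenland, 1992; Pearl, 2001). When many mediators describe one process, the usual target is the NIE through all of them jointly (VanderWeele and Vansteelandt, 2014). The standard identification argument requires the entire mediator vector to be unconfounded with the outcome. Randomizing the exposure does not secure this condition, and every added mediator gives it another way to fail.

The present study starts from Zhao, Ping, Tu and Li (2026), who analyzed 43 regional brain volume changes as mediators in an Alzheimer's disease trial. They modeled the outcome as an unknown function of a sparse mediator index plus an additive error. Their inference assumes joint mediator–outcome ignorability, cross-world independence, overlap, and recovery of the index support. Their sensitivity analysis permits confounding only when it is aligned with the index. The question considered here is how much of this is needed once their outcome equation is accepted.

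Existing approaches to mediator–outcome confounding use instruments (Small, 2012; Frölich and Huber, 2017), proxies (Dukes et al., 2023; Bai et al., 2026), latent factor models (Yuan and Qu, 2024), or heteroscedasticity (Fulcher et al., 2019). With several mediators, the instrumental approach generally needs as many instruments as mediators. The method of Wickramarachchi et al. (2022) avoids instruments, but needs the exposure to change the mediator covariance in every direction. Chen et al. (2014) studied local identification of single-index models with instruments.

High dimension is a separate obstacle. First-order orthogonal estimators (Chernozhukov et al., 2018) typically need nuisance errors of order $o(n^{-1/4})$, which for a sparse index means $s\log p=o(\sqrt n)$. This threshold is essentially sharp in linear regression with unknown design covariance (Cai and Guo, 2017). Inference in partially linear single-index models was developed by Cui et al. (2025), and dense linear mediation models were treated by Lahiry et al. (2026). Higher-order orthogonality can tolerate slower pilots (Robins et al., 2008; Mackey et al., 2018; Chetverikov et al., 2026). Arbitrary orders have been reached using a conditional likelihood of known form (Bonhomme et al., 2024) or non-Gaussian treatment noise in a partially linear model (Jin et al., 2025). Here the source of orthogonality is the shape of an unknown link.

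Three results are established.

1. Under the additive index model with continuous mediators and a non-affine link, one active, conditionally unconfounded mediator identifies the joint effects of all $p$ mediators (Theorem 1). The other mediators modify the effect of this one, and the index structure turns that modification into their own causal effects.
2. Suppose that the propensity score and the anchor's conditional density are known or parametric, and that the regularity and link conditions of order $K$ in Section 3 hold. Then a pilot index with error $\rho$ gives a bias of leading order $\rho^{K+1}$ (Theorem 2). For links that qualify at every order, and under the design conditions of Section 5, root-$n$ inference follows for $s\log p\le n^{1-a}$ (Theorem 3).
3. The power $K+1$ cannot be improved, and the sparsity range cannot be extended to $s\log p\ge Cn$ (Theorem 4).

Several ingredients are borrowed. Dividing by the conditional density of one regressor comes from Lewbel (2000). Treating one variable as unconfounded given an unrestricted remainder is the logic of structural nested mean models (Robins, 1994). Comparing curves by their shifts goes back to Härdle and Marron (1990). Annihilating nuisance derivatives is the principle of the higher-order methods above.

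Section 2 gives the assumptions and the identification result. Section 3 introduces the orthogonal weights, Section 4 the estimator, and Section 5 its asymptotic properties. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Causal definitions, assumptions, and identification

The data are $n$ independent copies of $(Z,X,M,Y)$, with baseline covariates $Z$, exposure $X\in\{0,1\}$, mediators $M=(M_1,M_{-1})\in\mathbb R^p$, $p\ge2$, and outcome $Y$. Write $W=(Z,X,M_{-1})$. The targets are
$$\mathrm{NDE}=E\{Y(1,M(0))-Y(0,M(0))\},\qquad \mathrm{NIE}=E\{Y(1,M(1))-Y(1,M(0))\}.$$
The mediators and potential outcomes are assumed integrable. Throughout, $L\ge2$ is a fixed constant.

**Assumption 1 (Additive index model).** $M=M(X)$, $Y=Y(X,M)$, and
$$Y(x,m)=f\{m_1+\Psi(m_{-1})\}+\eta(x)$$
for an unknown continuous $f$, an unknown function $\Psi$, and integrable unit-level variables $\eta(0),\eta(1)$.

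**Assumption 2 (Exposure ignorability).** $(M(x),\eta(x))$ is independent of $X$ given $Z$ for each $x$, and $\pi(Z)=P(X=1\mid Z)\in[1/L,1-1/L]$.

**Assumption 3 (Anchor).** $E\{\eta(X)\mid M_1,W\}=h(W)$ for some function $h$.

The outcome equation of Zhao et al. (2026) is the case $\Psi(m)=\beta^\top m$ and $\eta(x)=\gamma_0+\gamma x+g_2(Z)+\eta$, with the index rescaled so that an active mediator has coefficient one. Assumption 1 also allows heterogeneous direct effects and exposure-induced confounders that act additively on the outcome.

The function $h$ is unrestricted, so Assumption 3 says nothing about the confounding of $M_{-1}$. It holds, for example, when $M_1$ is generated from $W$ and a noise that is independent of $(W,\eta(X))$. The anchor need not respond to the exposure.

Let $V=M_1+\Psi(M_{-1})$ and $\omega=X/\pi(Z)-(1-X)/\{1-\pi(Z)\}$. Then $E\omega=0$, and Assumptions 1–3 give
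$$\mathrm{NIE}=E\{\omega f(V)\},\qquad \mathrm{NDE}=E(\omega Y)-\mathrm{NIE},\tag{1}$$
$$E(Y\mid M_1,W)=f(V)+h(W).\tag{2}$$

### 2.1 Identification from one mediator

**Theorem 1.** *Consider models satisfying Assumptions 1–2 with $\Psi(m)=\beta^\top m$. Suppose that $M_{-1}$ has a Lebesgue density, and that $M_1$ given $W$ has a density positive on $\mathbb R$.*

*(i) Under Assumption 3, if $f$ is not affine, the observed law identifies $\beta$, $f$ up to an additive constant, the NDE and the NIE.*

*(ii) Under Assumption 3, if $f$ is affine and nonconstant and $E(\omega M_{-1})\ne0$, the NIE can take any real value. The same holds for every $f$ if Assumption 3 is dropped and $E(\omega V)\neq0$.*

*(iii) If $f$ is not affine and $E\{\eta(X)\mid M_1,W\}=h(W)+bM_1$, then $\beta$ is identified and $\mathrm{NIE}=\mathrm{NIE}^\circ-bE(\omega V)$. Here $\mathrm{NIE}^\circ$ is the value obtained by assuming $b=0$.*

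Part (iii) covers jointly Gaussian mediator and outcome errors with any fixed covariance. The one-parameter sensitivity formula of Zhao et al. (2026), which follows the approach of Imai et al. (2010), therefore holds for $\mathrm{NIE}^\circ$ without their alignment assumption.

## 3 Orthogonality of arbitrary order

Let $q(m\mid W)$ be the conditional density of the anchor, and let $c(W)$ be a chosen center for it. Put $T=c(W)+\Psi(M_{-1})$.

**Assumption 4 (Regularity).**

(i) $f$ is $L$-Lipschitz, $E\exp\{(|Y|+|V|+|T|)/L\}\le L$, and $\mathrm{Var}(Y\mid M_1,W)\ge1/L$.

(ii) $q(m\mid W)\ge1/L$ whenever $|m-c(W)|\le6$.

(iii) For each integer $j\ge0$ and either sign, $P(\pm T\ge j-1)\le L\,P(|{\pm T}-j|\le1)$.

The width in (ii) only fixes the unit of measurement. Condition (iii) excludes wide gaps in the law of $T$, pooled over the arms, and holds for finite Gaussian mixtures. The laws of $M_{-1}$ in the two arms may be mutually singular.

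Fix an even, infinitely differentiable probability density $\kappa$ supported on $[-1,1]$, and let $F=\kappa*f$. Every derivative of $F$ of positive order is bounded. Let $w=\chi\{q(M_1\mid W)\}$, where $\chi$ is smooth, is bounded together with its derivatives, and equals $1/t$ for $t\ge1/L$.

For a working index $\hat V=M_1+\hat\Psi(M_{-1})$ with error $D=V-\hat V$, define
$$Y_k(r)=\kappa^{(k)}(r-\hat V)\,wY,\qquad Y[\lambda]=\int\lambda(r)Y_0(r)\,dr.$$
Suppose that the values of $M_1$ with $|r-\hat V|\le1$ lie within distance 6 of $c(W)$. Integrating (2) over $M_1$ gives
$$E\{Y_k(r)\mid W\}=F^{(k)}(r+D)+h(W)\mathbf 1\{k=0\}.\tag{3}$$

**Definition 1.** A *filter of order $K$ at $j$* is a function $\lambda\in L^2[j-1,j+1]$ such that $\int\lambda=1$ and $\int\lambda F^{(k)}=0$ for $1\le k\le K$.

For such a filter, (3) and Taylor's theorem give
$$E(Y-Y[\lambda]\mid W)=E\{f(V)\mid W\}-\int\lambda F+O(|D|^{K+1}).$$
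The confounding term cancels exactly, and the index error cancels to order $K$. The constant $\int\lambda F$ disappears on averaging against $\omega$.

Two difficulties remain. The filter depends on the unknown link, which can only be seen through the erroneous index. Also, each unit can only use filters near its own value of $T$, so the constants of different filters must be connected.

**Assumption 5 (Link condition of order $K$).** For each integer $j$ with $P(|T-j|\le3)>0$, there is a filter of order $K$ at $j$ with $L^2$ norm at most $L$.

The smallest norm of a filter is the reciprocal of the distance in $L^2[j-1,j+1]$ from the constant $1$ to the span of $F',\dots,F^{(K)}$.

**Proposition 1.** *For every $K$, Assumption 5 holds with a sufficiently large $L$ in each of the following cases: (i) $f$ is a sinusoid; (ii) $f$ is logistic; (iii) $f$ is bounded and real-analytic, and $T$ is bounded.*

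## 4 Estimation

The sample is split into three equal parts, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. For now $\pi$, $q$ and $c$ are known. The tuning parameters are an integer $K\ge1$ and $\rho=\rho_n\in(0,1/4]$.

### 4.1 Stage 1: Pilot index

Any functions $\hat\Psi$ and $\hat c$ fitted on the first part may be used, provided that, with probability tending to one,
$$P(\mathcal B\mid\text{first part})\le1/n,\qquad \mathcal B=\{|\hat\Psi-\Psi|>\rho\ \text{ or }\ |\hat c-c|>1/4\}.\tag{4}$$

For an $s$-sparse linear index, the following pilot is used, with $\hat c=c$. Let $\Gamma(u)=\kappa'\{u+c(W)-M_1\}wY$. As in (3), $E\{\Gamma(u)\mid W\}=F'(u+T)$ for $|u|\le1$.

Let $\mathcal G$ be the set of functions bounded by, and Lipschitz with constant, $L(1+\|\kappa'\|_1)$. It contains $F'$. Take an $n^{-1/3}$-net of $\mathcal G$ for the supremum norm on $[-\log^2n,\log^2n]$. On each support of size $s$, take an $n^{-1}$-net of the Euclidean ball of radius $L$. Both nets have minimal size. With $T_b=c(W)+b^\top M_{-1}$, let $(\hat G,\hat\beta)$ minimize
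$$Q_n(G,b)=\mathbb P_1\int_{-1}^1\{G(u+T_b)^2-2\Gamma(u)G(u+T_b)\}\,du\tag{5}$$
over the nets, and put $\hat\Psi(m)=\hat\beta^\top m$.

### 4.2 Stage 2: Local filters

Let $\hat T=\hat c+\hat\Psi$, let $J$ be its nearest integer, and let $A_j=\mathbf 1\{|\hat T-j|\le2\}$. For $j\ne0$, let $j^\circ=j-\mathrm{sign}(j)$. Set $S_j=\mathbf 1\{J\ge j\}$ for $j>0$ and $S_j=\mathbf 1\{J\le j\}$ for $j<0$.

Put $\hat a_j=\mathbb P_2A_j$. Let $\mathcal J$ be the largest interval of integers containing $0$ on which $\hat a_j\ge n^{-2/3}$, or the empty set if there is none. For $j\in\mathcal J$, $0\le k\le K$ and $|r-j|\le2$, define
$$\hat g_{jk}(r)=\frac{\mathbb P_2\{A_jY_k(r)\}}{\hat a_j},\qquad \varepsilon_j=\frac{\log^3n}{\sqrt{n\hat a_j}},\qquad \tau_{jk}=\varepsilon_j+\rho^{K+1-k}.$$
The fitted filter $\hat\lambda_j$ minimizes
$$\|\lambda\|_2^2+\sum_{k=1}^K\tau_{jk}^{-2}\Big(\int\lambda\,\hat g_{jk}\Big)^2\quad\text{over }\lambda\in L^2[j-1,j+1]\text{ with }\int\lambda=1.\tag{6}$$
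This is a quadratic problem in the span of $1,\hat g_{j1},\dots,\hat g_{jK}$. For $j\ne0$, put
$$\hat\Delta_j=\int(\hat\lambda_j-\hat\lambda_{j^\circ})\hat g_{j0},\qquad \hat\xi_j=\mathbb P_2(\omega S_j)/\hat a_j .$$

### 4.3 Stage 3: Causal effect estimators

The score is
$$\psi=\omega\mathbf 1\{J\in\mathcal J\}\big(Y-Y[\hat\lambda_J]\big)+\sum_{j\in\mathcal J\setminus\{0\}}\Big\{\omega S_j\hat\Delta_j+\hat\xi_jA_j\big(Y[\hat\lambda_j-\hat\lambda_{j^\circ}]-\hat\Delta_j\big)\Big\}.\tag{7}$$
The first term compares each unit with its nearest filter. The sum links neighboring filters and corrects for the estimation of those links. The estimators are $\widehat{\mathrm{NIE}}=\mathbb P_3\psi$ and $\widehat{\mathrm{NDE}}=\mathbb P_3(\omega Y-\psi)$.

### 4.4 Stage 4: Inference on causal effects

Each Wald interval is the estimate $\pm z_{1-\alpha/2}\hat\sigma/\sqrt{n/3}$. Here $\hat\sigma^2$ is the sample variance of the corresponding score in the third part.

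## 5 Asymptotic theory

All statements are uniform over the models that satisfy the assumptions with given $L$ and $K$. The dimension $p$ may depend on $n$. The mean $E\psi$ is conditional on the first two parts.

**Theorem 2.** *Suppose that Assumptions 1–5 and (4) hold, with $\pi$ and $q$ known. Then*
$$\widehat{\mathrm{NIE}}-\mathrm{NIE}=\mathbb P_3\psi-E\psi+O_p\big(\rho^{K+1}+\rho\,n^{-1/2}\log^4n+n^{-2/3}\log n\big).$$
*If $\rho=n^{-\delta}$ with $(K+1)\delta>1/2$, both studentized estimators are asymptotically standard normal. The Wald intervals then have limiting coverage $1-\alpha$ and length $O_p(n^{-1/2})$.*

Theorem 2 does not require $\Psi$ to be linear, and $h$ is never estimated. For the links in Proposition 1, any polynomial rate in (4) suffices. Such a rate is available for a sparse linear index under one further condition.

**Assumption 6 (Sparse index).**

(i) $\Psi(m)=\beta^\top m$, with $\|\beta\|_0\le s$ and $\|\beta\|_2\le L$.

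(ii) For every unit vector $v$ with $\|v\|_0\le2s$, the variable $v^\top M_{-1}$ has a density bounded by $L$, and $E\exp(|v^\top M_{-1}|/L)\le L$.

(iii) For some $t_0$, $|F''|\ge1/L$ on $[t_0-2/L,t_0+2/L]$ and $P(|T-t_0|\le1/L)\ge1/L$.

**Theorem 3.** *Fix $0<a\le1/2$, and set $K=\lceil4/a\rceil$ and $\rho=n^{-a/7}$. Suppose that Assumptions 1–6 hold, that $\pi$ and $q$ are known, and that $s\log p\le n^{1-a}$. Then the pilot (5) satisfies (4). The Wald intervals for the NIE and NDE have limiting coverage $1-\alpha$ and length $O_p(n^{-1/2})$.*

Apart from the anchor, no mediator is required to have a minimum signal. The next result allows $\pi$ and $q$ to be estimated.

**Proposition 2.** *Let $\omega$, $w$ and $c$ depend on a parameter $\vartheta$ of fixed dimension. Suppose that, in a fixed neighborhood of the true value, they are twice continuously differentiable, with first and second derivatives bounded by $H(M_1,W)$, where $EH^8\le L$. Suppose that stage $i$ uses an estimate with $\hat\vartheta-\vartheta=\mathbb P_i\iota+o_p(n^{-1/2})$, where $\iota=\iota(M_1,W)$ has mean zero and $E\|\iota\|^4\le L$.*

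*Then the interval conclusions of Theorems 2 and 3 hold. In the variance estimate, each score $\phi$ is replaced by $\phi+(\mathbb P_3\partial_\vartheta\phi)^\top\hat\iota$, for any $\hat\iota$ with $\mathbb P_3\|\hat\iota-\iota\|^2=o_p(1)$.*

This includes a Gaussian linear regression of the anchor on a fixed number of sub-Gaussian components of $W$.

The anchor need not be known if most of a fixed list of candidates qualify. The construction follows the majority rule for invalid instruments (Kang et al., 2016; Guo, 2023).

**Corollary 1.** *Suppose that more than half of $R$ candidate anchors satisfy the conditions of Theorem 3, with $R$ fixed. Compute an interval of level $1-\alpha/R$ for each. The set of values lying in more than $R/2$ intervals has asymptotic coverage at least $1-\alpha$ and diameter $O_p(n^{-1/2})$.*

Indeed, all valid intervals cover simultaneously with asymptotic probability at least $1-\alpha$, and every point of the set lies in some valid interval.

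The last theorem shows that the exponents in Theorems 2 and 3 are sharp. In both constructions the link is known and $h$ depends on $X$ alone.

**Theorem 4.** *Fix $K\ge1$, and let $L$ be sufficiently large.*

*(i) There is an absolute constant $C_0$ with the following property. If $s\le p^{1/3}$ and $s\log p\ge C_0n$, every estimator of the NIE errs by at least $3$, with probability at least $1/2-o(1)$, in some model satisfying Assumptions 1–6.*

*(ii) There is $c_K>0$ with the following property. For every $n$ and $\rho\le1/4$, every estimator of the NIE errs by at least $c_K\rho^{K+1}$, with probability at least $1/3$, in some model satisfying Assumptions 1–5 and $|\Psi|\le\rho$. In these models $\hat\Psi=0$ satisfies (4).*

## 6 Discussion

Under an additive nonlinear index model, ignorability is needed for one mediator only. Under the stated conditions, that mediator also yields root-$n$ inference for $s\log p\le n^{1-a}$, however the other mediators are confounded.

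These conclusions rely on the outcome equation. Confounders and the exposure must not modify the link. The anchor condition is conditional on the other mediators, so it can fail if the anchor causes a confounded mediator. Theorem 1(iii) quantifies departures that are linear in the anchor.

The estimation results have further limits. The anchor's conditional density must be known or parametric. The pilot (5) is an exhaustive search, although any faster method satisfying (4) can replace it. Constants grow with $K$, and neither efficiency nor finite-sample performance is established. The range between $s\log p=n^{1-o(1)}$ and $s\log p\asymp n$ remains open.

## Appendix

Implied constants depend only on $L$, $K$, $\kappa$ and $\chi$. We take $f(0)=0$ in Appendices B.2–B.5 by moving a constant into $\eta$.

### A Proof of Theorem 1

(i) Let $(\tilde f,\tilde\beta,\tilde h)$ give the same regression (2). By positivity of $q$ and continuity of the links, for almost every $W$ the function $f(\cdot+d)-\tilde f$ is constant on $\mathbb R$, where $d=(\beta-\tilde\beta)^\top M_{-1}$.

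The set $\{t:f(\cdot+t)-f\text{ is constant}\}$ is a closed subgroup of $\mathbb R$, and it contains all differences of these values of $d$. If $\tilde\beta\ne\beta$, then $d$ has a density, so the subgroup is uncountable and equals $\mathbb R$. Then $f-f(0)$ is continuous and additive, and $f$ is affine.

Hence $\tilde\beta=\beta$ and $\tilde f-f$ is constant. Since $E\omega=0$, (1) identifies both effects.

(ii) Let $f$ be affine with slope $b\ne0$. Replace $\beta$ by any $\tilde\beta$, and $\eta(x)$ by $\eta(x)+b(\beta-\tilde\beta)^\top M_{-1}(x)$. The observed data and Assumptions 1–3 are preserved. The NIE changes by $b(\tilde\beta-\beta)^\top E(\omega M_{-1})$, which is arbitrary.

For general $f$ and any $b$, replace $f(v)$ by $f(v)+bv$, and $\eta(x)$ by $\eta(x)-b\{M_1(x)+\beta^\top M_{-1}(x)\}$. The observed data and Assumptions 1–2 are preserved, and the NIE changes by $bE(\omega V)$.

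(iii) The regression equals $\{f(V)+bV\}+\{h(W)-b\beta^\top M_{-1}\}$. Apply (i) to the non-affine link $f(v)+bv$. ∎

### B Estimation theory and proofs

#### B.1 Proof of Proposition 1

It suffices to bound below the distance from $1$ to the span of $F',\dots,F^{(K)}$ on each window.

(i) The span is contained in a translation-invariant space generated by one sine and one cosine, which does not contain $1$.

(iii) The function $F$ is real-analytic. If $\sum_kc_kF^{(k)}=1$ on a window, the identity holds on $\mathbb R$. Then $\sum_kc_kF^{(k-1)}$ is unbounded, whereas each $F^{(k)}=\kappa^{(k)}*f$ is bounded. So the distance is positive on every window, and only finitely many windows are involved.

(ii) Let $f(v)=1/(1+e^{-bv})$ with $b>0$. By the preceding argument, only $j\to\pm\infty$ needs attention, and by symmetry only $j\to\infty$.

For $v>1$, $F(v)=\sum_{m\ge0}d_me^{-mbv}$ with $0<|d_m|\le e^{mb}$. For $1\le r\le K$, take the polynomial $P_r$ of degree $K$ with $P_r(m)=\mathbf 1\{m=r\}$ for $m=0,\dots,K$. The functions $P_r(-b^{-1}\partial)F$ generate the span, and
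$$e^{rbj}\{P_r(-b^{-1}\partial)F\}(j+u)\to d_re^{-rbu}$$
uniformly on $|u|\le1$. These limits and $1$ are linearly independent, so the distance has a positive limit. ∎

#### B.2 Training bounds

Condition on a first part for which (4) holds. Off $\mathcal B$, we have $|\hat T-T|\le1/2$.

If $A_j=1$ and $|r-j|\le2$, the kernel in $Y_k(r)$ vanishes unless $|M_1-\hat c|\le5$. Hence (3) applies off $\mathcal B$. Everywhere, $|Y_k(r)|\lesssim|Y|$.

For $U\in\{Y,V,T\}$, splitting at $|U|=3L\log n$ gives
$$E(|U|^k\mathbf 1_{\mathcal E})\lesssim t\log^kn\quad\text{if }P(\mathcal E)\le t,\ t\ge1/n,\ k\le4.\tag{B.1}$$
Define $a_j=EA_j$, $\xi_j=E(\omega S_j)/a_j$, $D^*=D\mathbf 1_{\mathcal B^c}$, and
$$g_{jk}(r)=E\{F^{(k)}(r+D^*)\mid A_j=1\}.$$

**Lemma B.1.** *With probability tending to one, the following hold for all $j\in\mathcal J$ and $0\le k\le K$.*

*(a) $0\in\mathcal J$, $|j|\lesssim\log n$, $a_j\asymp\hat a_j$, and $P(J\notin\mathcal J)\lesssim n^{-2/3}$.*

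*(b) If $j\ne0$, then $|\xi_j|\lesssim1$, $|\hat\xi_j-\xi_j|\lesssim\varepsilon_j$, and $a_j\lesssim a_{j^\circ}$.*

*(c) For some constant $C_j$, $\|\hat g_{jk}-g_{jk}-C_j\mathbf 1\{k=0\}\|_{L^2[j-2,j+2]}\lesssim\varepsilon_j$.*

*Proof.* Put $\bar a_j=\max(a_j,1/n)$. Off $\mathcal B$, $S_j=1$ implies $\mathrm{sign}(j)T\ge|j|-1$, and $|T-j|\le1$ implies $A_j=1$. Assumption 4(iii) therefore gives
$$ES_j\lesssim\bar a_j,\qquad a_0\ge1/(2L)-1/n.\tag{B.2}$$
By Assumption 4(i), $a_{\pm j_*}\le2/n$ for some integer $j_*\asymp\log n$.

Consider the variables $A_j$, $S_j$, $\omega S_j$, and the $L^2[j-2,j+2]$-valued variables $A_jY_k$. By (B.1) and (B.2), each has second moment $O(\bar a_j\log^2n)$. Apply Chebyshev's inequality and a union bound over $|j|\le j_*$. With probability $1-O(1/\log n)$, each such variable $U$ satisfies
$$\|\mathbb P_2U-EU\|\lesssim\log^2n\,\sqrt{\bar a_j/n}.\tag{B.3}$$

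It follows that $0\in\mathcal J\subset(-j_*,j_*)$ and that $a_j\asymp\hat a_j$ on $\mathcal J$. It also follows that $a_j\lesssim n^{-2/3}$ at the two integers adjacent to $\mathcal J$. With (B.2), this proves (a) and the first two claims in (b).

If $j^\circ\ne0$, then $A_j\le A_{j^\circ}+S_{j^\circ}$, so $a_j\lesssim a_{j^\circ}$. If $j^\circ=0$, use the lower bound on $a_0$.

For (c), let $\bar g_{jk}=E(A_jY_k)/a_j$. By (B.1), $|\bar g_{jk}|\lesssim\log n$, so (B.3) gives $\|\hat g_{jk}-\bar g_{jk}\|\lesssim\varepsilon_j$. Apply (3) off $\mathcal B$ and (B.1) on $\mathcal B$, noting that $|F(r)|\lesssim\log n$. This gives
$$\bar g_{jk}=g_{jk}+C_j\mathbf 1\{k=0\}+O\{\log n/(na_j)\},\qquad C_j=E(A_jh\mathbf 1_{\mathcal B^c})/a_j.$$
The error term is $O(\varepsilon_j)$. ∎

Let $\Lambda_j=\int\hat\lambda_jF$ and $e_j=\rho\varepsilon_j+\rho^{K+1}$. The next lemma shows that filters fitted with the erroneous index work for the true link.

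**Lemma B.2.** *On the event of Lemma B.1, for all $j\in\mathcal J$,*
$$\|\hat\lambda_j\|_2\lesssim1,\qquad \sup_{|d|\le\rho}\Big|\int\hat\lambda_j(r)F(r+d)\,dr-\Lambda_j\Big|\lesssim e_j .$$

*Proof.* Let $\lambda\in L^2[j-1,j+1]$ have bounded norm, and write $B_k(\lambda)=\int\lambda F^{(k)}$. Lemma B.1(c) and Taylor's theorem give, for $1\le k\le K$,
$$\int\lambda\hat g_{jk}=B_k(\lambda)+\sum_{m=1}^{K-k}\mu_{jm}B_{k+m}(\lambda)+O(\tau_{jk}),\tag{B.4}$$
where $\mu_{jm}=E(D^{*m}\mid A_j=1)/m!$ satisfies $|\mu_{jm}|\le\rho^m$.

Since $a_j>1/n$, we have $P(|T-j|\le3)>0$, so Assumption 5 supplies a filter at $j$. By (B.4), the objective (6) is bounded at that filter. It is therefore bounded at $\hat\lambda_j$, which gives $\|\hat\lambda_j\|_2\lesssim1$ and $|\int\hat\lambda_j\hat g_{jk}|\lesssim\tau_{jk}$.

Now apply (B.4) to $\hat\lambda_j$ for $k=K,K-1,\dots,1$ in turn. Since $\rho^m\tau_{j,k+m}\le\tau_{jk}$, this yields $|B_k(\hat\lambda_j)|\lesssim\tau_{jk}$. A final Taylor expansion bounds the supremum by a multiple of $\sum_k\rho^k\tau_{jk}+\rho^{K+1}\lesssim e_j$. ∎

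#### B.3 Proof of Theorem 2

Work on the event of Lemma B.1, where $\max_j\varepsilon_j\to0$. Sums below run over $\mathcal J$, omitting $j=0$ where a term is undefined.

*Bias.* Put $\Delta_j=\Lambda_j-\Lambda_{j^\circ}$. Since $\int\hat\lambda_j=1$ and $F$ is Lipschitz, $|\Lambda_j-F(j)|\lesssim1$. Hence $|\Delta_j|\lesssim1$ and $|\Lambda_j|\lesssim\log n$.

Lemma B.1(b) gives $e_{j^\circ}\lesssim e_j$. The function $\hat\lambda_j-\hat\lambda_{j^\circ}$ integrates to zero, so it removes $C_j$. The two lemmas then give
$$|\hat\Delta_j-\Delta_j|\lesssim\varepsilon_j+\rho^{K+1}.\tag{B.5}$$

Off $\mathcal B$ and on $\{A_j=1\}$, equation (3) and Lemma B.2 give
$$E(Y-Y[\hat\lambda_j]\mid W)=E\{f(V)\mid W\}-\Lambda_j+O(e_j),$$
$$E(Y[\hat\lambda_j-\hat\lambda_{j^\circ}]\mid W)=\Delta_j+O(e_j).$$
Note that $J=j$ implies $A_j=1$. By (B.1), the event $\mathcal B$ contributes $O(\log^2n/n)$ in total. Therefore
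$$E\psi=E\big[\omega\mathbf 1\{J\in\mathcal J\}\{f(V)-\Lambda_J\}\big]+\sum_ja_j\big\{\xi_j\hat\Delta_j+\hat\xi_j(\Delta_j-\hat\Delta_j)\big\}+O\Big(\sum_ja_je_j+\frac{\log^2n}{n}\Big).$$
The expression in braces in the sum equals $\xi_j\Delta_j+(\hat\xi_j-\xi_j)(\Delta_j-\hat\Delta_j)$.

Let $J^*$ be the point of $\mathcal J$ nearest to $J$. Telescoping gives
$$\sum_ja_j\xi_j\Delta_j=E\Big(\omega\sum_jS_j\Delta_j\Big)=E\{\omega(\Lambda_{J^*}-\Lambda_0)\}.$$
Using $E\omega=0$, (1) and (B.5), we obtain
$$|E\psi-\mathrm{NIE}|\lesssim E\big[|f(V)-\Lambda_{J^*}|\mathbf 1\{J\notin\mathcal J\}\big]+\sum_ja_j(e_j+\varepsilon_j^2)+\frac{\log^2n}{n}.$$
The first term is $O(n^{-2/3}\log n)$ by (B.1) and Lemma B.1(a). Moreover $\sum_ja_j\le5$ and $|\mathcal J|\lesssim\log n$, so
$$\sum_ja_j\varepsilon_j\lesssim n^{-1/2}\log^4n,\qquad \sum_ja_j\varepsilon_j^2\lesssim n^{-1}\log^7n.$$
This proves the expansion. The NDE estimator has the opposite conditional bias.

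*Moments.* At most five of the $A_j$ are nonzero at once, and $\hat\xi_j$ and $\hat\Delta_j$ are bounded. Hence
$$|\psi|\lesssim1+|Y|+\sum_jS_j\lesssim1+|Y|+|T|+\mathbf 1_{\mathcal B}\log n.\tag{B.6}$$
Both scores therefore have bounded fourth moments.

*Variance.* Write $\psi=\zeta Y+\zeta'$, where $\zeta$ and $\zeta'$ are functions of $(M_1,W)$. By Assumption 4(i), the two score variances are at least $E\zeta^2/L$ and $E(\omega-\zeta)^2/L$.

Consider the event $\mathcal B^c\cap\{J\in\mathcal J\}\cap\{21/4<|M_1-c|\le6\}$. On it every kernel in (7) vanishes, so $|\zeta|=|\omega|\ge1$. By Assumption 4(ii), its probability is at least $1/L$ for large $n$.

Off $\mathcal B$, $E(\zeta\mid W)=0$ because each fitted filter integrates to one. Thus $E(\omega-\zeta)^2\ge P(\mathcal B^c)$. Both variances are bounded away from zero.

Conditional on the first two parts, the Berry–Esseen theorem gives uniform asymptotic normality. Chebyshev's inequality gives ratio consistency of the sample variances. If $\rho=n^{-\delta}$ and $(K+1)\delta>1/2$, the bias is $o_p(n^{-1/2})$, which completes the proof. ∎

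#### B.4 Proof of Theorem 3

*Prediction error.* Let $r_n=s\log(pn)/n+n^{-2/3}\log^2n$, so that $r_n\lesssim n^{-a}\log n$. The product of the two nets has log-cardinality $O(nr_n)$. Each summand of (5) is bounded by a multiple of $1+|Y|$. Bernstein's inequality and a union bound give $\max|Q_n-Q|=O_p(\sqrt{r_n})$ over the nets, where $Q=EQ_n$.

Since $E\{\Gamma(u)\mid W\}=F'(u+T)$,
$$Q(G,b)-Q(F',\beta)=E\int_{-1}^1\{G(u+T_b)-F'(u+T)\}^2du.$$
At net points approximating $(F',\beta)$, this is $O(n^{-2/3})$ by Assumptions 4(i) and 6(ii). At $(\hat G,\hat\beta)$ it is therefore $O_p(\sqrt{r_n})$.

Put $\hat T=T_{\hat\beta}$ and
$$e(W)=\sup_{|u|\le1}|\hat G(u+\hat T)-F'(u+T)|.$$
The difference inside is bounded and Lipschitz in $u$, so its squared integral is at least a multiple of $e(W)^3$. Conditional on the first part, $Ee(W)^3=O_p(\sqrt{r_n})$.

*Index error.* By Markov's inequality, there is $t=O_p(r_n^{1/6})$ with $P\{e(W)>t\}\le1/(4L)$. By Assumptions 4(i) and 6(ii), there is a constant $R_0$ with $P(|\hat T|>R_0)\le1/(4L)$.

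Divide $[-R_0,R_0]$ into boundedly many intervals of length at most $1/L$. By Assumption 6(iii), for one such interval $I$ the event
$$\mathcal E=\{|T-t_0|\le1/L,\ \hat T\in I,\ e(W)\le t\}$$
has probability bounded below by a positive constant.

Take two points of $\mathcal E$, with values $(T,\hat T)$ and $(T',\hat T')$. Use $u=0$ at the first point and $u=\hat T-\hat T'$ at the second. Then $\hat G(\hat T)$ is within $t$ of both $F'(T)$ and $F'(T'+\hat T-\hat T')$. Both arguments of $F'$ lie in $[t_0-2/L,t_0+2/L]$, where $|F''|\ge1/L$. Therefore
$$|(T-\hat T)-(T'-\hat T')|\le2Lt.$$

So on $\mathcal E$, the variable $D=(\beta-\hat\beta)^\top M_{-1}$ stays in an interval of length $2Lt$. If $\hat\beta\ne\beta$, its density is at most $L/\|\hat\beta-\beta\|_2$. Hence $P(\mathcal E)\le2L^2t/\|\hat\beta-\beta\|_2$, and
$$\|\hat\beta-\beta\|_2=O_p(r_n^{1/6}).$$

*Conclusion.* With probability tending to one, $\|\hat\beta-\beta\|_2\le\rho n^{-a/50}$. Then $P(|D|>\rho)\le L\exp(-n^{a/50}/L)$, which gives (4). Since $(K+1)a/7>1/2$, Theorem 2 applies. ∎

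#### B.5 Proof of Proposition 2

In Stage 1, inserting $\hat\vartheta$ changes (5) by $O_p(n^{-1/2})$ uniformly over the nets. This is absorbed in the $O_p(\sqrt{r_n})$ bound. Markov's inequality gives $P(|\hat c-c|>1/4\mid\text{first part})=O_p(n^{-4})$, so the pilot still satisfies (4).

In Stage 2, the Cauchy–Schwarz inequality bounds the changes in $\mathbb P_2(A_jY_k)$ and $\mathbb P_2(\omega S_j)$ by a multiple of
$$\|\hat\vartheta-\vartheta\|\,\{\mathbb P_2(A_j+S_j)\}^{1/2}\{\mathbb P_2H^2(1+Y^2)\}^{1/2}.$$
This is $O_p(\sqrt{a_j/n})$ uniformly on $\mathcal J$, and is absorbed in (B.3). Both lemmas therefore hold. So does the analysis in B.3 of the scores evaluated at the true $\omega$ and $w$.

In Stage 3, only $\omega$ and $w$ vary with $\vartheta$. The first two derivatives of either score $\phi$ are bounded by a multiple of $(1+H)^2$ times the right side of (B.6). This envelope has bounded second moment. Taylor's theorem gives
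$$\mathbb P_3\phi_{\hat\vartheta}=\mathbb P_3\{\phi+(E\partial_\vartheta\phi)^\top\iota\}+o_p(n^{-1/2}).$$
The added term has mean zero and bounded fourth moment. It does not involve $Y$, so the variance lower bounds persist. The estimated adjusted scores converge to these adjusted scores in empirical $L^2$ norm, which gives variance consistency. ∎

#### B.6 Proof of Theorem 4

In both parts there are no covariates, $P(X=1)=1/2$, $c=0$, and $z\in\{0,1\}$ labels two hypotheses. The arguments are the standard second-moment and moment-matching methods.

*(i) The models.* Let $f(v)=v+e^{\sin v}$, so that $f(v+2\pi)=f(v)+2\pi$. Choose disjoint blocks $B_0,B_1$ of $m=\lfloor(p-1)/2\rfloor$ coordinates of $M_{-1}$. Let $M_1$, $\epsilon$ and $\nu$ be independent standard normal variables of dimensions $1$, $p-1$ and $1$. Set
$$M_{-1}(x)=2\pi s^{-1/2}x\mathbf 1_{B_1}+\epsilon,\qquad \eta(x)=\nu-2\pi zx,\qquad \beta=s^{-1/2}\mathbf 1_S,$$
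where $S$ is a uniformly chosen $s$-subset of $B_z$. Under either hypothesis, $Y=f(M_1+\beta^\top\epsilon)+\nu$. The NIE is $2\pi z$.

Assumptions 1–4 and 6(i)–(ii) are immediate, since $T$ is a Gaussian mixture and $2s$-sparse unit projections of $M_{-1}$ have bounded means.

For the link conditions, note that every Fourier coefficient of $e^{\sin v}$ is nonzero. Infinitely many Fourier coefficients of $\kappa$ on $[-\pi,\pi]$ are nonzero, because a nonzero trigonometric polynomial cannot vanish on an interval. Thus $F(v)-v$ is analytic and periodic, with infinitely many frequencies. This gives Assumption 6(iii).

If $\sum_{k=1}^Kc_kF^{(k)}$ is constant on an interval, the polynomial $\sum_kc_kt^k$ has infinitely many roots and so is zero. Hence $1,F',\dots,F^{(K)}$ are linearly independent on every window. The distance defining Assumption 5 is then positive, continuous and periodic in the window's center, so it is bounded below.

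*Indistinguishability.* Let $Q$ be the law under which $(M_1,Y)$ has its common distribution and is independent of $(X,\epsilon)$. The likelihood ratio of one observation is
$$\ell_\beta=\frac{p(Y\mid M_1,\beta^\top\epsilon)}{p(Y\mid M_1)}.$$
Put $y=Y-M_1$ and $t=\beta^\top\epsilon$. Since $f(v)-v$ is bounded, $E_Q\ell_\beta^2$ is at most a multiple of
$$\iint\exp\{-t^2/2-(y-t)^2+y^2/4+C(|y|+|t|)\}\,dt\,dy.$$
The quadratic part is negative definite. So $C_1=E_Q\ell_\beta^2-1$ is a finite absolute constant.

Expand $\ell_\beta$ in Hermite polynomials of $\beta^\top\epsilon$. The constant coefficient is one, and $0\le\beta^\top\beta'=|S\cap S'|/s\le1$. Therefore
$$E_Q(\ell_\beta\ell_{\beta'})\le1+C_1|S\cap S'|/s.$$
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). The mixture likelihood ratio for $n$ observations thus has second moment at most
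$$E\exp(C_1n|S\cap S'|/s)\le\exp\big(s^2e^{C_1n/s}/m\big).$$
With $C_0=6C_1$, this is at most $\exp(p^{5/6}/m)$, which tends to one.

Both mixtures are therefore within $o(1)$ of $Q^n$ in total variation. Their NIE values differ by $2\pi>6$, which proves (i).

*(ii)* Let $p=2$. Take $M_1$ uniform on $[-6,6]$ and, independently, $M_2(x)$ uniform on $[x,x+1]$. Let $f(v)=v^{K+1}$ on $[-7,7]$, extended by constants. On the relevant windows, $F$ is a polynomial of degree $K+1$. No nonzero combination of $F',\dots,F^{(K)}$ is constant there, so Assumption 5 holds.

Let $\nu_z$ put mass $2^{-K}\binom{K+1}{i}$ at $i\rho/(K+1)$, for $0\le i\le K+1$ with $i\equiv z\pmod 2$. The two laws have the same first $K$ moments. Their $(K+1)$st moments $\mu_0,\mu_1$ differ by $3c_K\rho^{K+1}$ for some $c_K>0$.

Set $\Psi=0$ on $[0,1]$. Divide $(1,2]$ into $N$ equal cells, and draw the value of $\Psi$ on each cell independently from $\nu_z$. Let $Y$ take the values $\pm2(7^{K+1}+1)$, with conditional mean $f(V)-\mu_zX$. Define $\eta(x)$ as the corresponding potential outcome minus the link term. Assumptions 1–4 hold, and $|\Psi|\le\rho$.

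The function $m\mapsto\int(m+d)^{K+1}\nu_z(\mathrm dd)-\mu_z$ is the same for both $z$. Since $Y$ is binary, the two mixture laws agree whenever no two treated observations share a cell. Their total variation distance is at most $n^2/N$.

As $N\to\infty$, the NIE converges in probability under the two priors to constants that differ by $3c_K\rho^{K+1}$. Taking $N$ large proves (ii). ∎
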